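\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{teor}{Theorem}[section]
\newtheorem{prop}[teor]{Proposition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{rem}[teor]{Remark}
\newtheorem{assump}[teor]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\uno}{\mathbf{1}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\pol}{\mathfrak{p}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hX}{\widehat{X}}
\allowdisplaybreaks

\title{\bf On the Bailout Dividend Problem for Many Identical Firms Sharing Poissonian Decision Times}
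\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider $n$ independent, identical firms that must be kept solvent by capital injections. Each surplus is a spectrally negative L\'evy process with finite mean, Gaussian coefficient $\sigma$ and L\'evy measure $\Pi$, and has unbounded variation or a L\'evy density. The firms share a Poisson clock of rate $rn$. At each arrival at most one of them may pay a dividend, at a fixed cost $\alpha$. Let $\alpha^*$ be the fixed cost under which an unconstrained firm would choose to pay $r$ times per unit of time. Assume that $\alpha<\alpha^*$ and that the firms start from the steady state of such a firm. We prove that the value of the group falls short of an explicit multiple of $n$ by at most a constant times
\[
I_n=1+\sigma^2\log n+\int_{(-1,0)}z^2\log(n\wedge z^{-2})\,\Pi(\der z).
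\]
When $I_n\to\infty$, the shortfall is asymptotic to an explicit constant times $I_n$. The strategy that always reduces the largest surplus to one fixed level satisfies the same bound and attains the same constant.
\end{abstract}

\section{Introduction}

Two frictions produce lump-sum dividends in the bailout version of de Finetti's problem. The first is a fixed cost per payment. For a spectrally negative L\'evy surplus, Junca et al.\ \cite{JMP} showed that it is then optimal to pay down to a level $b_1$ whenever a level $b_2$ is reached. The second is a restriction of payments to Poissonian decision times, for which Noba et al.\ \cite{NPYY} proved that a periodic barrier is optimal. Moreno-Franco and P\'erez \cite{MP} combined the two. They proved that a periodic $(b_1,b_2)$-barrier policy is optimal, and that its expected net present value (NPV) equals that of the cost-free periodic barrier strategy at $b_2$. Related models are treated in \cite{ALW,MNP,Noba}. In all these works one firm has the clock to itself.

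We ask what happens when the decision times are a scarce resource, as when one board or one supervisor must approve the distributions of many subsidiaries. A group of $n$ firms shares a clock of rate $rn$, and each arrival allows one payment at cost $\alpha$. For $n=1$ this is the problem of \cite{MP}. For $n>1$ it is an $n$-dimensional control problem that does not decouple.

Our main result, Theorem \ref{main}, says that in a large group the second friction acts as the first, and it measures the difference. We keep the assumptions of \cite{MP} on the surplus. Let $(b_1,b_2)$ be the optimal barriers of an unconstrained firm whose fixed cost $\alpha^*$ makes it pay at mean rate $r$. Suppose that $\alpha<\alpha^*$ and that the firms start from the steady state of this policy. Then the value of the group is
\begin{equation}\label{intro}
V_n=\frac nq\Big[\beta\psi'(0+)-r\big((\beta-1)(b_2-b_1)+\alpha\big)\Big]-(\gamma+o(1))\,I_n+O(1).
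\end{equation}
Here $q$ is the discount rate, $\beta$ is the unit cost of capital, $\psi'(0+)$ is the mean drift, $I_n$ is as in the abstract, and $\gamma>0$ is given by scale functions in \eqref{gamma}. The same expansion holds for the strategy that always reduces the largest surplus to $b_1$. The total loss of the group therefore stays bounded as $n\to\infty$ if and only if
\[
\sigma=0\qquad\text{and}\qquad\int_{(-1,0)}z^2\log(1/|z|)\,\Pi(\der z)<\infty .
\]
This condition holds for Cram\'er--Lundberg processes and for stable processes of index less than two. Any Gaussian component forces a loss of order $\log n$.

The problem is a restless bandit, and the linear term in \eqref{intro} is the relaxation of Whittle \cite{Whi}. For arms with finitely many states, index policies are asymptotically optimal under a global attractor condition \cite{WW,Ver}. Convergence rates, and policies that dispense with that condition, are found in \cite{GGY,HXCW,YWY,ZF}. Those results do not apply to L\'evy arms, for which the rate turns out to depend on the small jumps. Brownian systems in which the extreme particle is repeatedly reset are studied in \cite{CDGP}. For such systems, a variance of order $(\log n)/n$ for the extreme particle was predicted in \cite{SSM,VAM} from a linearised Langevin equation. That is the mechanism behind the term $\sigma^2\log n$. Here it has to be established for processes with jumps, and we must also show that no control can suppress it.

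The proof has three parts.
\begin{enumerate}
\item[(1)] We express the loss of a strategy through the distance between $b_2$ and the level from which dividends are paid; see Lemma \ref{loss}.
\item[(2)] As in \cite{MP}, we compare with the cost-free periodic barrier strategy at $b_2$. We use its transition function, with an auxiliary observation rate, to extract a martingale from the number of firms above a level. The remainder is controlled path by path, a device familiar from stochastic partial differential equations \cite{DD}. An inequality of Kato type, integrated over all observation rates, gives the order $I_n$. A lower bound for the largest surplus and an identity for its mean then give the constant.
\item[(3)] For an arbitrary strategy, we write one statistic of the group both as a forecast of future payment levels and as a martingale driven by past noise. Comparing the two gives the matching lower bound.
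\end{enumerate}

Section \ref{s2} formulates the problem and Section \ref{s3} collects preliminaries. The candidate strategy is selected in Section \ref{s4}. Section \ref{s5} states the main theorem and reduces it to three propositions, which are proved in Section \ref{s6}. The appendix contains the fluctuation identities.

\section{Formulation of the problem}\label{s2}

Let $X$ be a spectrally negative L\'evy process, started at zero, whose paths are not monotone. The following conditions, which are those of \cite{MP}, are in force throughout.

\begin{assump}\label{ass}
The mean of $X_1$ is finite. Moreover, $X$ has unbounded variation or its L\'evy measure $\Pi$ is absolutely continuous.
\end{assump}

The Laplace exponent of $X$ is then
\[
\psi(\theta)=\log\E\big[e^{\theta X_1}\big]=\psi'(0+)\theta+\frac{\sigma^2}{2}\theta^2+\int_{(-\infty,0)}(e^{\theta z}-1-\theta z)\,\Pi(\der z),\qquad\theta\ge0 .
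\]
Let $\Phi(p)$ be the largest root of $\psi=p$, and let $\overline X$ and $\underline X$ be the running supremum and infimum of $X$. Put
\begin{equation}\label{In}
I_n:=1+\sigma^2\log n+\int_{(-1,0)}z^2\log(n\wedge z^{-2})\,\Pi(\der z),\qquad \ell_n:=\sqrt{I_n/n}.
\end{equation}
We have $I_n=O(\log n)$. If $I_n\to\infty$, then $X$ has unbounded variation.

\subsection{Bailout dividend problem with shared Poissonian decision times}

Fix $q>0$, $r>0$, $\beta>1$ and $\alpha\ge0$. Let $X^1,\dots,X^n$ be copies of $X$, let $N$ be a Poisson process of rate $rn$, and let $x_1,\dots,x_n\ge0$ be random initial surpluses, whose law is specified in Section \ref{s4}. All of these are independent. They generate a complete right-continuous filtration $(\mathcal H_t)$.

A strategy $\pol$ consists of a predictable index $\iota(t)\in\{1,\dots,n\}$, a predictable amount $l(t)\ge0$, and non-decreasing, right-continuous, adapted injection processes $R_i$ with $R_i(0-)=0$. It is \emph{admissible} if $\E\int_{[0,\infty)}e^{-qt}\der R_i(t)<\infty$ and
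\[
U_i(t):=x_i+X^i_t-\int_{[0,t]}l(s)\uno_{\{\iota(s)=i\}}\der N(s)+R_i(t)\ge0
\]
for all $i$ and $t$. Its expected NPV and the value of the problem are
\[
J_n(\pol):=\E\bigg[\int_0^\infty e^{-qt}\big(l(t)-\alpha\uno_{\{l(t)>0\}}\big)\der N(t)-\beta\sum_{i=1}^n\int_{[0,\infty)}e^{-qt}\der R_i(t)\bigg],\qquad V_n:=\sup_{\pol}J_n(\pol).
\]

\subsection{Reduced strategies and richest-first strategies}

For given dividends, replacing $R_i$ by the smallest process that keeps $U_i\ge0$ does not lower $J_n$, as integration by parts shows. If a payment then exceeds the current surplus, the excess is injected at once, and it is better to cancel it on both sides. We may therefore consider only \emph{reduced} strategies. Under these, each $U_i$ is reflected at zero between arrivals, and an arrival at time $t$ moves one firm from a level $M(t)$ to a level $m(t)\in[0,M(t))$, or is left unused. The processes $M$ and $m$ are predictable.

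A level $b_1$ will be chosen in Section \ref{s4}. When $l(t)=0$ we set $M(t)=m(t)=b_1$. The \emph{richest-first strategy} with target $b_1$ is
\[
M(t)=b_1\vee\max_iU_i(t-),\qquad m(t)=b_1 .
\]

We denote by $\bt$ an exponential time of rate $q$, independent of everything else. The symbols $\bP$ and $\bE$ include the average over $\bt$, and under them a process without a time argument is evaluated at $\bt$. We shall often use that, for a non-negative process $Y$,
\begin{equation}\label{shift}
\bE[Y(\bt-u);\bt\ge u]=e^{-qu}\,\bE Y,\qquad \bE Y(\bt+u)\le e^{qu}\,\bE Y .
\end{equation}
The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line. We write $f\asymp g$ if $\kappa g\le f\le Cg$. In estimates, $n$ is taken large.

\section{Preliminaries}\label{s3}

For $p\ge0$, the scale function $W^{(p)}$ vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi(\theta)-p)$. By Assumption \ref{ass} it is $C^1$ on $(0,\infty)$. It vanishes at zero exactly when $X$ has unbounded variation; see \cite{KKR}. We write
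\[
W:=W^{(0)},\qquad \overline W(x):=\int_0^xW,\qquad Z^{(q)}(x):=1+q\int_0^xW^{(q)},\qquad \overline Z^{(q)}(x):=\int_0^xZ^{(q)} .
\]
The function $\psi(\theta)/(\theta-\Phi(0))$ is concave and non-decreasing, and $e^{-\Phi(0)x}W(x)$ is the renewal function of a subordinator. Hence \cite[Proposition III.1 and Chapter VII]{Ber}, for $\theta\ge\Phi(r\wedge1)$, $L\ge1$ and $x\geq 0$ in a bounded set,
\begin{equation}\label{scale}
W(1/\theta)\asymp\frac{\theta}{\psi(\theta)},\qquad L\le\frac{\psi(L\theta)}{\psi(\theta)}\le CL^2,\qquad W(2x)\le CW(x),\qquad x\le CW(x).
\end{equation}
With $\varpi(z):=\int_z^\infty\Pi(-\infty,-y)\der y$, the generator of $X$ is
\begin{equation}\label{gen}
\cL f(x)=\psi'(0+)f'(x)+\frac{\sigma^2}{2}f''(x)+\int_0^\infty f''(x-z)\varpi(z)\der z .
\end{equation}
In particular $\psi(\theta)/\theta^2=\psi'(0+)/\theta+\sigma^2/2+\int_0^\infty e^{-\theta z}\varpi(z)\der z$. As $\varpi$ is non-increasing, it follows that for small $d>0$
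\begin{equation}\label{hh}
\mathfrak h(d):=d+\frac{\sigma^2}{2}+\int_0^d\varpi(z)\der z\ \asymp\ d^2\psi(1/d)\ \asymp\ \frac d{W(d)} .
\end{equation}
The function $\mathfrak h$ is increasing and concave on $(0,\infty)$.

\subsection{One firm with a fixed cost and no periodic constraint}

As in \cite{JMP,MP}, let
\[
\xi(x):=\frac{\beta Z^{(q)}(x)-1}{qW^{(q)}(x)},\qquad x>0 .
\]
The derivative $\xi'(x)$ has the sign of $1-\beta\E[e^{-qT_x}]$, where $T_x$ is the first time at which $\overline X-X$ exceeds $x$; see \cite[Section 4.1]{MP}. Thus $\xi'<0$ to the left of the minimisers of $\xi$ on $[0,\infty)$, and $\xi'>0$ to the right of the largest minimiser $a^*$. For $b_2>a^*$ put $b_1:=\inf\{x>0:\xi(x)\le\xi(b_2)\}$ and
\[
\tilde v(x):=\beta\Big(\overline Z^{(q)}(x)+\frac{\psi'(0+)}q\Big)-\xi(b_2)Z^{(q)}(x),\qquad \phi(x):=\tilde v(x)-x .
\]
Then
\begin{equation}\label{phi}
\phi'(x)=qW^{(q)}(x)\,[\xi(x)-\xi(b_2)],\qquad x>0 .
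\end{equation}
So $\phi$ increases strictly on $[0,b_1]$ and on $[b_2,\infty)$, and decreases strictly in between. Moreover $\phi''(b_2)>0$. If $X$ has unbounded variation, then $b_1>0$ and $\phi''(b_1)<0$.

Let $v=\tilde v$ on $(-\infty,b_2]$, continued with slope one beyond $b_2$. By \cite{JMP}, $v$ is the value function of a firm that may pay at any time at the fixed cost $\phi(b_1)-\phi(b_2)$, and the $(b_1,b_2)$-barrier policy is optimal for it. This cost increases continuously and without bound in $b_2$.

For $c>b_1$, one cycle of the $(b_1,c)$-barrier policy has expected occupation density $W(c-y)-W(b_1-y)$ on $[0,c]$; see \cite[Theorem 2.8]{KKR}. Therefore
\begin{equation}\label{mu}
\mu_c(\der y):=r\,[W(c-y)-W(b_1-y)]\der y,\qquad 0\le y\le c,
\end{equation}
is an invariant measure of that policy, under which payments occur at rate $r$.

\subsection{L\'evy processes with periodic reflection above}\label{s32}

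Let $c$ lie in a fixed compact subset of $(0,\infty)$. Let $\rho\ge r$, put $\ell:=1/\Phi(\rho)$, and suppose that $\ell\ge n^{-1/2}$. Let $\overline U$ be the surplus under the periodic barrier strategy of \cite{NPYY}: it is $X$ reflected at zero, and it jumps from $x$ to $x\wedge c$ at rate $\rho$. For $x,y\ge0$ define
\[
g_u(x,y):=\Pro_x(\overline U_u>y),\qquad k(u,y):=\lim_{x\to\infty}g_u(x,y).
\]
We use its dual in the sense of Siegmund \cite{Sie}. Under $\Pro_y$, let $\hX_u:=y-X_u$ if $\overline X_u\le y$, and $\hX_u:=-\infty$ otherwise. Let $\zeta$ be the first arrival of a clock that runs at rate $\rho$ while $\hX\ge c$. Let $\tau_x$ be the first time at which $\hX\le x$, and put $\eta(y):=\Pro_y(\tau_0<\zeta)$. Below, $\be$ is a standard exponential variable. The next two lemmas are proved in Appendix \ref{app}.

\begin{lema}\label{ker}
The following hold, with constants that do not depend on $c$ or $\rho$.
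\begin{enumerate}
\item[(i)] $g_u(x,y)=\Pro_y(\hX_u<x,\ u<\zeta)$ and $k(u,y)=\Pro_y(u<\zeta)$.
\item[(ii)] $\eta(y)=\E W(c-y+\ell\be)/\E W(c+\ell\be)$, so that $\eta(y)\asymp W(\ell+c-y)$ for $y\le c$. Also $g_u(x,y)\le\Pro_y(\tau_x<\zeta)\le\eta(y)/\eta(x)$.
\item[(iii)] $\int_0^\infty[k(u,y)-g_u(c,y)]\der u\le1/\rho$. For $0\le x\le x'\le c$,
\[
\int_0^\infty[g_u(x',y)-g_u(x,y)]\der u=\int_x^{x'}[\eta(y)W(z)-W(z-y)]\der z\le C\eta(y)(x'-x).
\]
\item[(iv)] $k(u,y)\le C\eta(y\wedge c)/(u\Phi(1/u))\le C\eta(y\wedge c)u^{-1/2}$ for $1/\rho\le u\le1$. Moreover
\[
k(1,y)\le C\eta(y\wedge c),\qquad\int_0^1k(u,y)^2\der u\le C\eta(y\wedge c)^2I_n .
\]
\item[(v)] $0\le k(u,c)-k^\circ(u)\le\eta(c)$, where $k^\circ$ is non-increasing, does not depend on $c$, and has Laplace transform $\Phi(p+\rho)/((p+\rho)\Phi(p))$.
\end{enumerate}
\end{lema}

\begin{lema}\label{taub}
Suppose that $I_n\to\infty$, and let $\rho_n=\psi(1/d_n)$ with $1\le d_n\sqrt n\le I_n^2$. Let $k_n\ge0$ be non-increasing functions whose Laplace transforms satisfy $\Phi(p_n)\hat k_n(p_n)\to1$ whenever $p_n\to\infty$ and $p_n/\rho_n\to0$. Then
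\[
\int_{1/\rho_n}^1k_n(u)^2\der u\ge(1+o(1))\frac{I_n}{2\pi}.
\]
Equality holds if, in addition, $k_n(u)\le C/(u\Phi(1/u))$ on $[1/\rho_n,1]$.
\end{lema}

\section{Selection of a candidate strategy}\label{s4}

We choose the barriers under which an unconstrained firm pays exactly as often as the shared clock allows:
\begin{equation}\label{sel}
\overline W(b_2)-\overline W(b_1)=1/r .
\end{equation}
The left side is continuous, strictly increasing and unbounded in $b_2>a^*$. It starts from zero when $\xi$ has a single minimiser, and then \eqref{sel} has a unique root for every $r>0$. In the degenerate case of several minimisers we assume that $r$ is small enough for the root to exist.

From now on $(b_1,b_2)$ is this root and $b:=b_2$. The candidate $\pol^*$ is the richest-first strategy with target $b_1$. We put
\begin{equation}\label{gamma}
\alpha^*:=\phi(b_1)-\phi(b_2)>0,\qquad \gamma:=\frac{\phi''(b_2)}{2\pi q}=\frac{W^{(q)}(b_2)\,\xi'(b_2)}{2\pi}>0 .
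\end{equation}
By \eqref{sel}, $\mu:=\mu_b$ is a probability measure. \emph{The initial surpluses are independent with law $\mu$.} We define the \emph{loss} of a strategy by
\[
\cR_n(\pol):=\overline V_n-J_n(\pol),\qquad\text{where}\quad\overline V_n:=n\Big[\mu(v)+\frac{r(\alpha^*-\alpha)}q\Big].
\]
The number $\overline V_n$ is the expected NPV of $n$ stationary firms that ignore the clock, follow the $(b_1,b_2)$-barrier policy, and are charged $\alpha$ per payment. Each of them injects capital at mean rate $r(b_2-b_1)-\psi'(0+)$. Hence $\overline V_n$ is the linear term in \eqref{intro}.

For a function $F$ equal to $\tilde v$ on $(-\infty,b]$, put
\[
H_F:=\uno_{(b,\infty)}\,(q-\cL)F,\qquad \mathsf d_F:=\alpha^*-\alpha\uno_{\{M=m\}}+[F(M)-M]-[F(m)-m].
\]

\begin{lema}\label{loss}
Let $F=\tilde v$ on $(-\infty,b']$ for some $b'\ge b$, continued linearly as a $C^1$ function beyond $b'$. For every reduced strategy,
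\begin{equation}\label{lossid}
q\,\cR_n(\pol)=\bE\sum_iH_F(U_i)+rn\,\bE\,\mathsf d_F,\qquad q\,\cR_n(\pol)\ge rn\,\bE\,\mathsf d_{\tilde v}.
\end{equation}
\end{lema}

\begin{proof}
If $U=x+X+R$ is reflected at zero, then $e^{-qt}\tilde v(U_t)-\beta\int_0^te^{-qs}\der R_s$ is a local martingale \cite{APP}. Apply It\^o's formula to $F-\tilde v$, add the payments, and sum over the firms. This gives
\begin{align*}
n\mu(v)=\E\bigg[&e^{-qT}\sum_iF(U_i(T))+\int_0^Te^{-qt}\sum_iH_F(U_i)\der t-\beta\sum_i\int_0^Te^{-qt}\der R_i\\
&+\int_0^Te^{-qt}[F(M)-F(m)]\der N\bigg].
\end{align*}
Localisation can be removed because $U_i$ is dominated by the reflected process without dividends, whose supremum on $[0,T]$ has all exponential moments. The mean of that process grows at most linearly, so the first term vanishes as $T\to\infty$. Subtract $J_n(\pol)$ and replace $\der N$ by $rn\,\der t$ to obtain the identity. For $F=\tilde v$ we have $H_F=0$, and $\tilde v$ is bounded below on $[0,\infty)$. The same computation then gives the inequality.
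\end{proof}

\begin{lema}\label{slack}
Let $\alpha\le\alpha^*$. Then $H_v\ge0$ and $\mathsf d_v\ge0$, so that $V_n\le\overline V_n$. If $\alpha<\alpha^*$ and $X$ has unbounded variation, the following also hold.
\begin{enumerate}
\item[(i)] $H_v\ge\kappa d/W(d)$ on $[b+d,\infty)$ for all small $d>0$.
\item[(ii)] $\mathsf d_{\tilde v}\ge\kappa\,[(M-b)^2\wedge1]+\kappa\,[(m-b_1)^2\wedge1]$.
\item[(iii)] For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that $\mathsf d_{\tilde v}\ge\frac12(1-\varepsilon)\phi''(b)\,[(M-b)^2\wedge\delta^2]$.
\end{enumerate}
\end{lema}

\begin{proof}
Fix $x>b$, and let $\tilde v_x$ be defined as $\tilde v$ with $\xi(x)$ in place of $\xi(b)$. Then $(\cL-q)\tilde v_x(x)=0$. By \eqref{phi}, $v-\tilde v_x$ is non-decreasing on $(-\infty,x]$, has zero derivative at $x$, and equals $\xi(x)-\xi(b)$ at zero. Hence $\cL(v-\tilde v_x)(x)\le0$, and so $H_v(x)\ge q[\xi(x)-\xi(b)]>0$.

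Next, $H_v=(\cL-q)(\tilde v-v)$ and $\phi''(b)>0$. So \eqref{gen} gives $H_v(b+d)\ge\kappa\mathfrak h(d)-Cd$ for small $d$. In the case of unbounded variation $\mathfrak h(d)/d\to\infty$, and (i) follows from \eqref{hh} and the previous bound.

Let $F$ be $v$ or $\tilde v$, and put $\phi_F(x)=F(x)-x$. For a payment with $M\ge b_1$ and $m\le b$,
\[
\mathsf d_F=[\phi_F(M)-\phi_F(b)]+[\phi_F(b_1)-\phi_F(m)],
\]
and both brackets are non-negative. In all other cases $\mathsf d_F\ge\alpha^*-\alpha$. Statements (ii) and (iii) follow because $\phi$ has strict non-degenerate extrema at $b_1$ and $b$.
\end{proof}

\section{Verification of asymptotic optimality}\label{s5}

\begin{teor}\label{main}
Suppose that Assumption \ref{ass} holds, that $(b_1,b_2)$ solves \eqref{sel}, that $0\le\alpha<\alpha^*$, and that the initial surpluses are independent with law $\mu$. Then
\[
0\le\overline V_n-V_n\le\overline V_n-J_n(\pol^*)\le CI_n\qquad\text{for all }n.
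\]
If $I_n\to\infty$, then, with $\gamma$ as in \eqref{gamma},
\[
\lim_{n\to\infty}\frac{\overline V_n-V_n}{I_n}=\lim_{n\to\infty}\frac{\overline V_n-J_n(\pol^*)}{I_n}=\gamma .
\]
\end{teor}

\begin{rem}
If $\sigma>0$, the loss is asymptotic to $\gamma\sigma^2\log n$. If $\sigma=0$ and $\Pi$ has density $|z|^{-3}(\log|z|)^{-2}$ near zero, it is asymptotic to $2\gamma\log\log n$. When $I_n$ is bounded, $\pol^*$ is within a constant of the optimum for all $n$; we do not identify the limit of the loss in that case.
\end{rem}

The theorem rests on three propositions, all stated under its hypotheses. Recall that $\ell_n^2=I_n/n$.

\begin{prop}\label{P1}
Under $\pol^*$, the variables $(M(\bt)-b)^2/\ell_n^2$ are uniformly integrable, and
\[
\cS:=\bE\sum_i(U_i-b)_+\le CI_nW(\ell_n).
\]
\end{prop}

\begin{prop}\label{P2}
If $I_n\to\infty$, then under $\pol^*$ we have $\limsup_n\ell_n^{-2}\,\bE(M-b)^2\le1/(\pi r)$.
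\end{prop}

\begin{prop}\label{P3}
Suppose that $I_n\to\infty$, and let $\pol_n$ be reduced strategies with $\cR_n(\pol_n)=O(I_n)$. Then $\liminf_n\ell_n^{-2}\,\bE[(M-b)^2\wedge\delta^2]\ge1/(\pi r)$ for every $\delta\in(0,1)$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{loss} to $\pol^*$ with $b'=b+1$. We have $H_F(x)\le C(x-b)_+$ and $\mathsf d_F\le[F(M)-M]-[F(b)-b]$. The last expression is at most $C(M-b)^2$, and it is asymptotic to $\frac12\phi''(b)(M-b)^2$ as $M\to b$. Proposition \ref{P1} thus gives $\cR_n(\pol^*)\le CI_n$. The inequality $V_n\le\overline V_n$ is in Lemma \ref{slack}.

Suppose that $I_n\to\infty$. Then $W(\ell_n)\to0$, so Propositions \ref{P1} and \ref{P2} give
\[
q\,\cR_n(\pol^*)\le rn\,\frac{\phi''(b)}2\,\frac{\ell_n^2}{\pi r}+o(I_n)=(q\gamma+o(1))I_n .
\]
Now take reduced strategies with $J_n(\pol_n)\ge V_n-1$. Their loss is $O(I_n)$. The inequality in \eqref{lossid}, Lemma \ref{slack}(iii) and Proposition \ref{P3} give $\liminf\cR_n(\pol_n)/I_n\ge(1-\varepsilon)\gamma$ for every $\varepsilon>0$.
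\end{proof}

The level $\alpha^*$ is a true threshold: above it, the loss is bounded whatever the small jumps are. We do not treat $\alpha=\alpha^*$.

\begin{prop}\label{sub}
Let $\alpha>\alpha^*$. Let $b_1,b_2,v$ and the stationary law $\mu$ be instead those of an unconstrained firm with fixed cost $\alpha$, and let the initial surpluses be independent with this law. Then $0\le n\mu(v)-V_n\le C$.
\end{prop}

\begin{proof}
The proofs of Lemmas \ref{loss} and \ref{slack} do not use \eqref{sel}. With $\alpha$ in place of $\alpha^*$ they give $V_n\le n\mu(v)$.

The unconstrained firm pays at some rate $r'<r$. Let each firm join a queue when it reaches $b_2$. At each arrival, bring the firm at the head of the queue to $b_1$, by a dividend or by an injection. The waiting time $T$ of a firm is independent of its increments while it waits. By It\^o's formula, each visit to the queue lowers the NPV, discounted to the start of the visit, by at most
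\[
\E\Big[\int_0^Te^{-qs}H_v(U_s)\der s+C(b_2-U_T)_+^2\Big]\le C\,\E[T\wedge1].
\]
The total loss is therefore at most $C\int_0^\infty e^{-qt}\E\mathcal Q(t)\der t$, where $\mathcal Q$ is the queue length.

The system is a closed network formed by an infinite-server station and an exponential single server. It has a stationary law under which $\Pro(\mathcal Q=j)$ is proportional to $\frac{n!}{(n-j)!}(r'/rn)^j$ and, given the queue, the other firms have independent stationary residual cycle times; see \cite[Chapter 3]{Kel} and \cite{Bar}. Our initial law is this law conditioned on $\{\mathcal Q=0\}$. Hence $\E\mathcal Q(t)\le\sum_jj(r'/r)^j<\infty$ for all $t$ and $n$.
\end{proof}

\section{Fluctuations of the payment level}\label{s6}

We use the notation
\[
\nu_t:=\sum_i\delta_{U_i(t)},\qquad\bar\nu_t:=\nu_t-n\mu,\qquad G(t,y):=\nu_t(y,\infty),\qquad\overline G(y):=n\mu(y,\infty).
\]
By \eqref{scale} and \eqref{mu}, $\overline G(b-d)\asymp n\,d\,W(d)$ for $0<d\le b$, and $\overline G=0$ on $[b,\infty)$.

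\subsection{A martingale decomposition}

Fix a reduced strategy, a time $t$, and parameters $c,\rho$ as in Subsection \ref{s32}. Let $f:[0,\infty)\to[0,1]$ be non-decreasing, and either continuous or equal to $\uno_{(y,\infty)}$. Put $g_u(x):=\E_xf(\overline U_u)$ and $\cK g(x):=\rho\,[g(x)-g(x\wedge c)]$. Inside integrals over $u$, we write $g_u(M)$ for $g_u(M(t-u))$, and similarly for $m$. For $0\le s\le t$ define
\begin{align*}
Q_s&:=\int_{t-s}^t\nu_{t-u}(\cK g_u)\der u\ge0,\qquad\cW_s:=2rn\int_{t-s}^tg_u(M)\,[g_u(M)-g_u(m)]\der u\ge0,\\
\cN_s&:=\nu_s(g_{t-s})-n\mu(g_t)-Q_s+rn\int_{t-s}^t[g_u(M)-g_u(m)]\der u .
\end{align*}
Finally let $\Gamma:=\cN_t$ and $\cV:=\nu_t(f^2)+\cW_t$. We prefix to the filtration $n$ discrete steps in which the initial surpluses are revealed one at a time. In this way $\cN_0=\bar\nu_0(g_t)$ is itself reached by a martingale started at zero.

\begin{lema}\label{mart}
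\begin{enumerate}
\item[(i)] Let $f$ be continuous. Then $\cN$ is a martingale. If $\cN'$ is the martingale part of $\nu_s(g_{t-s}^2)$, then both have jumps of size at most one, $\der\langle\cN'\rangle\le4\,\der\langle\cN\rangle$, and
\begin{equation}\label{qv}
\langle\cN\rangle_s+\cN'_s=\nu_s(g_{t-s}^2)-n\mu(g_t)^2-2\int_{t-s}^t\nu_{t-u}(g_u\cK g_u)\der u+\cW_s .
\end{equation}
\item[(ii)] In both cases $\E\Gamma=0$ and $\E\Gamma^2\le\E\cV$. For $0<\lambda\le1/8$ and $x\geq 0$,
\[
\Pro\big(|\Gamma|>4\lambda\cV+x/\lambda\big)\le2e^{-x}.
\]
If $x\ge2$, this probability is also at most $C\lambda^2e^{-x}\,\E\cV$.
\end{enumerate}
\end{lema}

\begin{proof}
(i) The function $g_u(x)$ is jointly continuous. Let $T_u$ be the semigroup of $X$ reflected at zero. Then $g_u=T_uf-\int_0^uT_s\cK g_{u-s}\der s$. So between payments $g_{t-s}(U_i(s))$ is a martingale $\cN^i$ plus the integral of $\cK g_{t-s}(U_i(s))$. Compensating the payments shows that $\cN$ is a martingale. The firms and the clock are independent, so after time zero
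\[
\der\langle\cN\rangle=\sum_i\der\langle\cN^i\rangle+rn\,[g(M)-g(m)]^2\der s .
\]
The compensator of $\nu_s(g_{t-s}^2)$ has differential
\[
\sum_i\der\langle\cN^i\rangle+2\nu_s(g\cK g)\der s-rn\,[g(M)^2-g(m)^2]\der s .
\]
Subtracting gives \eqref{qv}, which is checked directly at $s=0$. The bound on $\langle\cN'\rangle$ holds because only one firm jumps at a time and $z\mapsto z^2$ is $2$-Lipschitz on $[0,1]$.

(ii) By bounded convergence we may assume that $f$ is continuous. Since $\cK g_u\ge0$, \eqref{qv} gives $\langle\cN\rangle_t+\cN'_t\le\cV$, and hence $\E\Gamma^2\le\E\cV$. The martingale $Y=\pm\lambda\cN-4\lambda^2\cN'$ has jumps at most one, and $\langle Y\rangle\le(\lambda+8\lambda^2)^2\langle\cN\rangle\le4\lambda^2\langle\cN\rangle$. Therefore
\[
\pm\lambda\Gamma-4\lambda^2\cV\le Y_t-\langle Y\rangle_t .
\]
As in \cite{Fre}, $\exp(Y-\langle Y\rangle)$ is a supermartingale, which gives the first bound. For the second, restart it when $Y$ first exceeds one. At that moment it is at most $e^2$, and that moment occurs with probability at most $\E\langle Y\rangle_t\le4\lambda^2\E\cV$.
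\end{proof}

Let $b_1<c'\le c$. Then $\cK g_u$ vanishes on the support of $\mu_{c'}$. The martingale from the proof of (i), applied to a stationary $(b_1,c')$-barrier policy, gives
\begin{equation}\label{stat}
\mu_{c'}(g_t)-\mu_{c'}(f)=r\int_0^t[g_u(c')-g_u(b_1)]\der u .
\end{equation}
In particular, if $c\ge b$, then
\begin{equation}\label{dec}
\bar\nu_t(f)=\Gamma+Q_t-rn\int_0^t[g_u(M)-g_u(b)]\der u+rn\int_0^t[g_u(m)-g_u(b_1)]\der u .
\end{equation}
For any $c$, Lemma \ref{ker}(iii) gives $\int_0^\infty\sup_x\cK g_u(x)\der u\le1$. Hence, taking $t=\bt$ and using \eqref{shift},
\begin{equation}\label{Qb}
\bE Q_\bt\le\bE G(\bt,c).
\end{equation}

\subsection{Proof of Proposition \ref{P1}}

Put $A_n:=rn/\psi(1/\ell_n)$. By \eqref{scale}, $A_n\asymp n\ell_nW(\ell_n)\ge\kappa$. For $A\in[A_n,n]$ we take $c=b$ and $\rho=rn/A$. Then $\ell\ge\ell_n$, and \eqref{scale} gives
\begin{equation}\label{AL}
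A\asymp n\ell W(\ell),\qquad \ell/\ell_n\le A/A_n\le C(\ell/\ell_n)^2 .
\end{equation}
Write $\Gamma(t,y)$, $\cW(t,y)$ and $\cV(t,y)=G(t,y)+\cW(t,y)$ for the quantities attached to $f=\uno_{(y,\infty)}$. Set
\[
\overline M:=\bE(M-b)_+,\qquad\cS_2:=\bE\int_b^\infty G(\bt,y)^2\der y .
\]
Both are finite. Since $\cS=\bE\int_b^\infty G\,\der y$, we have $\cS\le(\cS_2\overline M)^{1/2}$.

\medskip
\emph{Step 1: a pathwise inequality.} Let $P:=G-\overline G-\Gamma$. Freeze the paths of the firms, and let $\hX$ be independent of them. By \eqref{dec} and Lemma \ref{ker}(i),
\[
P(t,y)=\E_y\int_0^{t\wedge\zeta}S_0(t-u,\hX_u)\der u,\qquad S_0(t,z):=\rho G(t,z)\uno_{\{z\ge b\}}-rn\big(\uno_{\{z<M(t)\}}-\uno_{\{z<b\}}\big).
\]
By the Feynman--Kac formula, $P(t,y)=\E_y\int_0^tS(t-u,\hX_u)\der u$ with $S:=S_0-\rho P\uno_{\{z\ge b\}}$. For almost every $t$,
\begin{equation}\label{S}
S=\rho\big(\Gamma-A\uno_{\{G>0\}}\big)\ \text{ for }z\ge b,\qquad0\le S\le rn\uno_{\{G=0\}}\ \text{ for }0\le z<b .
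\end{equation}
The process $P(t-u,\hX_u)+\int_0^uS(t-s,\hX_s)\der s$ is a bounded martingale, and $P(0,\cdot)=0$. Tanaka's formula, applied to a c\`adl\`ag version, therefore gives
\[
\E_y\int_0^t(S\uno_{\{P>A\}})(t-u,\hX_u)\der u\ge(P(t,y)-A)_+\ge0 .
\]
Move the negative part $S^-$ to the other side and integrate against $e^{-qt}\der t\,\der y$. By duality with respect to Lebesgue measure, the point $(s,z)$ receives the weight $e^{-qs}\int_0^\infty e^{-qu}\Pro(\underline X_u\ge-z)\der u$. The last integral is at most $1/q$, and it is bounded away from zero for $z\ge b$. Hence
\[
\bE\int_b^\infty S^-\uno_{\{P>A\}}\der z\le C\,\bE\int_0^\infty S^+\uno_{\{P>A\}}\der z .
\]
Let $z\ge b$, so that $P=G-\Gamma$. By \eqref{S}, $S^+\uno_{\{P>A\}}\le\rho(\Gamma-A)_+$. Also, if $G>2A$ and $\Gamma\le A/2$, then $P>A$ and $S^-\ge rn/2$. Since $\uno_{\{\Gamma>A/2\}}\le4(\Gamma-A/4)_+/A$, we obtain
\begin{equation}\label{kato}
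A\,\bE\int_b^\infty\uno_{\{G>2A\}}\der y\le C_1\bE\int_b^\infty(\Gamma-A/4)_+\der y+C_1A\int_0^b\bP(G=0,\ \Gamma<-A-\overline G)\der y .
\end{equation}

\emph{Step 2: the martingale terms.} For $y\ge0$ put
\[
d:=(b-y)_+,\qquad L_y:=\frac{\ell+d}{\ell_n},\qquad B_y:=A+\overline G(y)\asymp n(\ell+d)W(\ell+d).
\]
By \eqref{scale}, $L_y^2/B_y\le C$. Split the integral defining $\cW$ at $u=1$ and use Lemma \ref{ker}(ii)--(iv). This gives, for all $t$,
\[
\cW(t,y)\le2rn\Big[\int_0^1k(u,y)^2\der u+k(1,y)\big(\rho^{-1}+C\eta(y)\big)\Big]\le Cn\,\eta(y\wedge b)^2I_n\le C\frac{B_y^2}{L_y^2}.
\]
Fix $\bar\lambda\le1/8$ with $64C_1\bar\lambda^2\le1/16$. Take $\lambda=\lambda_0L_y^2/B_y$, where the constant $\lambda_0$ is so small that $\lambda\le\bar\lambda$ and $4\lambda\cW\le B_y/16$. Take $x=\lambda B_y/16=\lambda_0L_y^2/16$. Lemma \ref{mart}(ii) gives
\begin{equation}\label{low}
\Pro\big(G(t,y)=0,\ \Gamma(t,y)\le-B_y/2\big)\le2e^{-\kappa L_y^2}.
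\end{equation}
For $y\ge b$ we have $\Gamma-A/4\le(4\bar\lambda G-A/8)+(\Gamma-4\lambda\cV-x/\lambda)$. If $x\ge2$, we integrate the second tail bound of Lemma \ref{mart}(ii). If $x<2$, we use instead $(\Gamma-A/4)_+\le\Gamma^2/A$. In both cases \eqref{AL} gives
\begin{equation}\label{up}
\E(\Gamma-A/4)_+\le\E(4\bar\lambda G-A/8)_++CA^{-1}e^{-\kappa A/A_n}\,\E\cV,\qquad y\ge b .
\end{equation}
It remains to integrate $\cW$ in $y$. For $y\ge b$, Lemma \ref{ker}(i) gives
\[
g_u(x',y)\le e^{-\rho u}\,\Pro(X_u>y-x')+\E_y\big[k(u-\tau_b,b);\ \tau_b\le u,\ \tau_b<\zeta\big].
\]
The integral of the first probability over $y\ge b$ is at most $(x'-b)_++\E\overline X_u$, and $\rho\int_0^\infty e^{-\rho u}\E\overline X_u\der u=\ell$. The second term is the convolution of $k(\cdot,b)$ with a measure of mass $e^{-(y-b)/\ell}$. Since $\cW\le2rn\int_0^tg_u(M)^2\der u$, we get from \eqref{shift}, \eqref{AL} and Lemma \ref{ker}(iv) that
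\begin{equation}\label{Vint}
\bE\int_b^\infty\cV\,\der y\le\cS+CA(\overline M+\ell)+C\ell A^2 .
\end{equation}

\emph{Step 3: integration over $A$.} Insert \eqref{low}--\eqref{Vint} in \eqref{kato} to obtain
\[
A\,\bE\int_b^\infty\uno_{\{G>2A\}}\der y\le C_1\bE\int_b^\infty(4\bar\lambda G-A/8)_+\der y+Ce^{-\kappa A/A_n}\Big(\frac{\cS}A+\overline M+A\ell\Big).
\]
Integrate over $A\in[A_n,n]$, using $G\le n$ and \eqref{AL}. The result is
\[
\tfrac18\big(\cS_2-4A_n^2\overline M\big)\le64C_1\bar\lambda^2\cS_2+C\big(\cS+A_n\overline M+A_n^2\ell_n\big).
\]
By the choice of $\bar\lambda$, and because $\cS\le(\cS_2\overline M)^{1/2}$ and $A_n\ge\kappa$,
\begin{equation}\label{S2}
\cS_2\le CA_n^2(\overline M+\ell_n).
\end{equation}

\emph{Step 4: the largest surplus.} Let $L\ge1$, $a:=b+L\ell_n$ and $f(x):=(x-a)_+^2$. By \eqref{gen}, \eqref{hh} and the concavity of $\mathfrak h$,
\[
\cL f(a+d)\le C\mathfrak h(d)\le C\frac{n\ell_n}{A_n}(\ell_n+d),\qquad d>0,
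\]
while $\cL f=0$ below $a$. Thus $\nu_t(\cL f)\le C(n\ell_n/A_n)\int_{a-\ell_n}^\infty G(t,y)\der y$. Since $\nu_0(f)=0$, It\^o's formula gives $rn\,\bE f(M)\le\bE\nu_\bt((\cL f)_+)$. By the Cauchy--Schwarz inequality and \eqref{S2},
\[
\bE(M-b-L\ell_n)_+^2\le C\ell_n\Big[(\overline M+\ell_n)\,\bE\big(M-b-(L-1)\ell_n\big)_+\Big]^{1/2}.
\]
For $L=1$ this implies $\bE(M-b)_+^2\le C\ell_n^2$. For $L\ge2$ the right side is then at most $C\ell_n^2L^{-1/2}$. So $(M-b)_+^2/\ell_n^2$ is uniformly integrable. Also $\cS\le CA_n\ell_n\le CI_nW(\ell_n)$.

For the lower tail take $A=A_n$. By \eqref{dec} and Lemma \ref{ker}(iii), $P\ge-rn/\rho=-A_n$. If $y=b-d$ with $d\ge C\ell_n$, then $\overline G(y)\ge3A_n$. In that case $G(t,y)=0$ forces $\Gamma\le A_n-\overline G(y)\le-B_y/2$. Now \eqref{low} gives $\bP(M\le b-d)\le2e^{-\kappa d^2/\ell_n^2}$, which completes the proof.\qed

\subsection{Proof of Proposition \ref{P2}}

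Fix a small $\varepsilon>0$ and put
\[
\ell:=\varepsilon\ell_n,\qquad\rho:=\psi(1/\ell),\qquad w:=\frac1{\ell\rho}=\E W(\ell\be)\asymp W(\ell).
\]
We consider the finitely many barriers $c=b+j\ell$ with $j\in\mathbb Z$ and $|j|\le\varepsilon^{-2}$. Let $g^c$, $k^c$, $\Gamma^c$ and $Q^c$ correspond to the barrier $c$, the function $f=\uno_{(c,\infty)}$ and the time $\bt$. Set $h^c:=\Gamma^c/(rnw)$ and $h:=h^b$. By \eqref{scale}, $\ell_nW(\ell_n)\le C_\varepsilon w^2$.

\medskip
\emph{Step 1: second moments.} Apply \eqref{dec} to $f=\uno_{(c,\infty)}$, but with barrier $b+\ell_n$ and rate $\psi(1/\ell_n)$. By \eqref{Qb}, Lemma \ref{ker}(iii) and Proposition \ref{P1},
\begin{equation}\label{Gc}
\bE Q^c\le\bE G(\bt,c)\le\overline G(c)+\cS/\ell_n+C_\varepsilon nW(\ell_n)\,\bE(b-M)_+\le C_\varepsilon nw^2 .
\end{equation}
Lemma \ref{taub} applies to $k^\circ/w$, with equality. So Lemma \ref{ker}(iv) and (v) give $\bE\int_0^\bt k^b(u)^2\der u\sim w^2I_n/(2\pi)$. By Lemma \ref{mart}(ii) and \eqref{Gc},
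\begin{equation}\label{h2}
\bE h=0,\qquad\bE h^2\le(1+o(1))\frac{\ell_n^2}{\pi r}.
\end{equation}
Next let $\tilde g_u:=g^c_u-g^b_u$. The computation that gave \eqref{qv} applies to this difference, and $|\tilde g_u|\le1$. It yields
\[
\bE(\Gamma^c-\Gamma^b)^2\le\bE\big[G(\bt,b\wedge c)+2Q^c+2Q^b\big]+3rn\,\bE\int_0^\bt\big[\tilde g_u(M)^2+\tilde g_u(b_1)^2\big]\der u .
\]
By Lemma \ref{ker}(ii) and (v), $|\tilde g_u(b_1)|\le Cw$ and $|k^c(u)-k^b(u)|\le Cw$. For each barrier, $k^c(u)-g^c_u(M)$ lies in $[0,1]$. By Lemma \ref{ker}(iii) and \eqref{shift}, its integral in $u$ has mean at most $1/\rho+Cw\,\bE(c-M)_+\le C_\varepsilon w^2$. Therefore $\bE(\Gamma^c-\Gamma^b)^2\le C_\varepsilon nw^2$, that is,
\begin{equation}\label{hc}
\bE(h^c-h)^2\le C_\varepsilon/n=o(\ell_n^2).
\end{equation}

\emph{Step 2: a lower bound for $M$.} The definition of $\Gamma^c$ and \eqref{stat} with $c'=c$ give
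\[
G(\bt,c)=\Gamma^c+Q^c-n(\mu_c-\mu)(g^c_\bt)-rn\int_0^\bt[g^c_u(M)-g^c_u(c)]\der u .
\]
The last integral is at most $1/\rho=w\ell$. By \eqref{mu} and Lemma \ref{ker}(i),
\[
(\mu_c-\mu)(g^c_t)=r\int_b^c\E_c\big[W(z-(\hX_t)_+);\ t<\zeta\big]\der z .
\]
The function $\widetilde W(y):=\E W(c-y+\ell\be)$ is a multiple of $\eta$. So the Markov property gives $\E_c[\widetilde W((\hX_t)_+);t<\zeta]=\widetilde W(c)=w$. Since $X$ has unbounded variation, $W$ is continuous on $\mathbb R$. Hence $W(z-y)-\widetilde W(y)\to0$ uniformly in $y\ge0$ and in $z$ between $b$ and $c$. For fixed $t>0$ we also have $k^c(t)=O(w)$. Thus $(\mu_c-\mu)(g^c_t)=(1+o(1))\,rw(c-b)$. It follows that, with probability tending to one, all the barriers satisfy
\[
G(\bt,c)\ge rnw\,[h^c-(c-b)-2\ell].
\]
By \eqref{h2} and \eqref{hc}, outside an event of probability $C\varepsilon^2+o(1)$ we also have $|h|\le\ell_n/(2\varepsilon)$ and $\max_c|h^c-h|<\ell$. Choose the barrier with $h-4\ell<c-b\le h-3\ell$. Then $G(\bt,c)>0$, and so $M-b>h-4\varepsilon\ell_n$. Both $M-b$ and $h$ are $O(\ell_n)$ in $L^2$, so
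\begin{equation}\label{neg}
\bE(M-b-h)_-\le(C\varepsilon+o(1))\,\ell_n ,
\end{equation}
where $C$ does not depend on $\varepsilon$.

\medskip
\emph{Step 3: the mean of $M$.} Let $F=Z^{(q)}$ up to $b+1$, continued linearly as a $C^1$ function. Apply It\^o's formula as in Lemma \ref{loss}, first to the group and then to one stationary unconstrained firm. This gives
\[
qn\,\mu(F)=rn\,\bE[F(M)-F(b_1)]+O(\cS),\qquad q\,\mu(F)=r\,[F(b)-F(b_1)].
\]
So $\bE[F(M)-F(b)]=O(\ell_n^2)$. As $F'(b)>0$, Taylor's formula and Proposition \ref{P1} give $\bE(M-b)=O(\ell_n^2)$. Together with $\bE h=0$ and \eqref{neg}, this yields
\[
\bE|M-b-h|\le(C\varepsilon+o(1))\,\ell_n .
\]
By \eqref{h2}, for every $R>0$,
\[
\limsup_n\bE\big[\ell_n^{-2}(M-b)^2\wedge R^2\big]\le\frac1{\pi r}+CR\varepsilon .
\]
Let $\varepsilon\to0$. Then let $R\to\infty$ and use the uniform integrability in Proposition \ref{P1}.\qed

\subsection{Proof of Proposition \ref{P3}}

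By Lemmas \ref{loss} and \ref{slack}, for small $d>0$,
\begin{equation}\label{apr}
\bE[(M-b)^2\wedge1]+\bE[(m-b_1)^2\wedge1]\le C\ell_n^2,\qquad\bE G(\bt,b+d)\le Cn\ell_n^2\,\frac{W(d)}d .
\end{equation}
Let $\Delta$ be $M-b$ truncated to $[-\delta,\delta]$. Put $\delta_0:=(b-b_1)/3$ and
\[
\ell:=\frac{I_n}{\sqrt n},\qquad D:=\frac{I_n^2}{\sqrt n},\qquad\theta:=\frac1D,\qquad w:=\frac\theta{\psi(\theta)}\asymp W(D),\qquad\Sigma:=nw\ell_n .
\]
Then $\ell_n=o(\ell)$, $\ell=o(D)$ and $\Sigma^2=nw^2I_n$. Also $I_n=o(\Sigma)$, because $w\ge\kappa D$.

Let $\varphi$ be smooth and non-decreasing, equal to $e^z$ for $z\le1$, and constant for $z\ge2$. Let $\chi$ be smooth and non-decreasing, equal to zero below $b_1$ and to one above $b_1+\delta_0$. Our test function is $f(x):=\chi(x)\varphi(\theta(x-b))$. It is bounded uniformly in $n$, so Lemma \ref{mart} applies to a fixed multiple of it. It satisfies $0\le f'(y)\le C\theta e^{\theta(y-b)}$.

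\medskip
\emph{Step 1: $\bar\nu(f)$ as a forecast.} Below $b+D$, the function $f$ and its first two derivatives differ from those of $e^{\theta(x-b)}$ by exponentially small amounts. Moreover $|f''|\le C\theta^2$ and $\int|f''|\le C\theta$. So \eqref{gen} and \eqref{hh} give
\[
|\cL f-\psi(\theta)f|\le n^{-2}+C\psi(\theta)\uno_{(b+D,\infty)} .
\]
We also have $f(M)-f(b)=\theta\Delta+O(\theta^2[(M-b)^2\wedge1])$ and $f(m)\le n^{-2}+C[(m-b_1)^2\wedge1]$. By stationarity, $\mu(\cL f)=rf(b)$. Hence the bounded process $\bar\nu_t(f)$ has drift
\[
\bar\nu_t(\cL f)-rn\,[f(M)-f(b)-f(m)]=\psi(\theta)\big[\bar\nu_t(f)-rnw\,\Delta(t)+\mathcal E(t)\big],
\]
where $\bE|\mathcal E|\le Cn\ell_n^2w/D=o(\Sigma)$ by \eqref{apr}. Discounting at rate $\psi(\theta)$ from time $t$ onwards and using \eqref{shift}, we find
\begin{equation}\label{back}
\bE\big|\bar\nu_\bt(f)-rnw\,\overline\Delta(\bt)\big|=o(\Sigma),\qquad\overline\Delta(t):=\E\Big[\int_0^\infty\psi(\theta)e^{-\psi(\theta)u}\Delta(t+u)\der u\,\Big|\,\mathcal H_t\Big].
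\end{equation}
By Jensen's inequality and \eqref{shift}, $\bE\overline\Delta{}^2\le(1+o(1))\,\bE\Delta^2$. In particular $\bE|\bar\nu_\bt(f)|\le C\Sigma$. It is enough to bound $\bE\overline\Delta{}^2$ from below.

\medskip
\emph{Step 2: $\bar\nu(f)$ as a martingale.} Take the barrier $c:=b+\ell$, the rate $\rho:=\psi(1/\ell)$ and the window length $T:=I_n^{-1/2}$. In the rest of the proof, all variables are set to zero on $\{\bt<T\}$, an event of probability $o(1)$. We have $g_u(x)=\int f'(y)g_u(x,y)\der y$. Let $\cM:=\cN_\bt-\cN_{\bt-T}$. We claim that
\begin{equation}\label{forw}
\bE\big|\bar\nu_\bt(f)-\bar\nu_{\bt-T}(g_T)-\cM\big|=o(\Sigma).
\end{equation}
By \eqref{stat}, the expression inside the absolute value consists of the last three terms of \eqref{dec}, with $u$ restricted to $[0,T]$. We bound them in turn.

By \eqref{Qb} and \eqref{apr}, the first has mean at most $Cn\ell_n^2W(\ell)/\ell\le C\Sigma\ell_n/\ell$.

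For the second, note that $\int_{\mathbb R}\theta e^{\theta(y-b)}W(z-y)\der y=we^{\theta(z-b)}$. By Lemma \ref{ker}(ii) this gives $\int f'(y)\eta(y\wedge c)\der y\le Cw$. For $z\le c$ we have $\eta(y)W(z)\le\E W(c-y+\ell\be)$, and so
\begin{equation}\label{green}
\int f'(y)[\eta(y)W(z)-W(z-y)]\der y\le Cw\Big[\frac{e^{\theta\ell}}{1-\theta\ell}-e^{\theta(z-b)}\Big]\le Cw\theta(\ell+|z-b|).
\end{equation}
By Lemma \ref{ker}(iii), \eqref{shift} and \eqref{apr}, the second term has $L^1$ norm at most
\[
Cnw\theta\ell\ell_n+Cn\rho^{-1}\bP(M>c)\le C\Sigma\,(\ell/D+\ell_n/\ell).
\]

For the third, the times at which $m>b_1+\delta_0$ contribute $O(I_n)$, by \eqref{apr}. For $x\le b_1+\delta_0$, the strong Markov property and Lemma \ref{ker}(iii) give
\[
\int_0^T|g_u(x,y)-g_u(b_1,y)|\der u\le C|x-b_1|\,\Pro_y(\tau_{b_1+\delta_0}\le T\wedge\zeta).
\]
If $y\ge b-\delta_0$, the last probability is at most $C\eta(y)\Pro(\overline X_T\ge\delta_0)$, and $\Pro(\overline X_T\ge\delta_0)\to0$. Smaller values of $y$ have exponentially small weight under $f'$. So the remaining times contribute $o(nw\ell_n)$. This proves \eqref{forw}.

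\medskip
\emph{Step 3: the variance of $\cM$.} By \eqref{qv}, the increment of $\langle\cN\rangle+\cN'$ over the window is
\[
\nu_\bt(f^2)-\nu_{\bt-T}(g_T^2)-2\int_0^T\nu_{\bt-u}(g_u\cK g_u)\der u+\widetilde\cW,\qquad\widetilde\cW:=2rn\int_0^Tg_u(M)[g_u(M)-g_u(m)]\der u .
\]
The first three terms are $o(\Sigma^2)$ in $L^1$. Indeed, $\bE\nu_\bt(f)\le n\mu(f)+C\Sigma$ and $n\mu(f)\le rn/\psi(\theta)\le Cnw^2$. Lemma \ref{ker}(iv) gives $ng_T^2\le Cnw^2/T$. The third term is $o(\Sigma)$, as in Step 2. Lemma \ref{ker}(iv) and Minkowski's inequality also give $\widetilde\cW\le C_2\Sigma^2$.

We now bound $\widetilde\cW$ from below. Its integrand is non-negative. For each $u\le T$, with probability $1-o(1)$ uniformly in $u$, we have $M(\bt-u)\ge b-\ell$ and $m(\bt-u)\le b_1+\delta_0$. On this event $g_u(m)\le Cw$ by Lemma \ref{ker}(ii), so the integrand is at least $(g_u(b-\ell)-Cw)_+^2$. By \eqref{green},
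\[
\int_0^\infty[g_u(b)-g_u(b-\ell)]^2\der u\le Cw\theta\ell^2\le Cw^2 .
\]
When started at $b$, the process $\overline U$ dominates $b+X-\overline X$. Therefore $g_u(b)\ge\bar k(u)-o(w)$, where $\bar k(u):=\E e^{\theta\underline X_u}$. This function is non-increasing, and by the Wiener--Hopf factorisation \cite[Section 8.1]{Kyp} its Laplace transform is
\[
\frac{\theta-\Phi(p)}{\Phi(p)\,(\psi(\theta)-p)} .
\]
By \eqref{scale}, Lemma \ref{taub} applies to $\bar k/w$ with $d_n=D$. The interval $[T,1]$ contributes only $O(w^2\log I_n)$ to $\int\bar k^2$, by Lemma \ref{ker}(iv). Terms of order $w$ in $L^2(0,T)$ are negligible against $w\sqrt{I_n}$. We conclude that
\begin{equation}\label{var}
\bE\cM^2=\bE\widetilde\cW+o(\Sigma^2)\ge(1+o(1))\,2rn\,w^2\frac{I_n}{2\pi}=(1+o(1))\frac r\pi\Sigma^2 .
\end{equation}

The variables $\cM^2/\Sigma^2$ are uniformly integrable. To see this, let $\cM^*$ be obtained by stopping when the increment of the continuous process $\langle\cN\rangle$ reaches $C_2\Sigma^2$. The jumps are bounded, so the Burkholder--Rosenthal inequality gives $\bE(\cM^*)^4\le C\Sigma^4$. The increment of $\cN'$ is $O(\Sigma)$ in $L^2$. Hence the increment of $\langle\cN\rangle$ exceeds $C_2\Sigma^2$ by $o(\Sigma^2)$ in mean, which says that $\bE(\cM-\cM^*)^2=o(\Sigma^2)$.

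\medskip
\emph{Step 4: conclusion.} Let $Y$ be $\cM/\Sigma$ truncated to $[-R,R]$. Put $Y':=Y-\bE[Y\mid\bt,\mathcal H_{\bt-T}]$ and $a:=\bE[Y\cM/\Sigma]$. Then $\bE Y'^2\le a$ and $\bE[Y'\cM/\Sigma]=a$. The variable $Y'$ is bounded and orthogonal to $\bar\nu_{\bt-T}(g_T)$. So \eqref{back} and \eqref{forw} give
\[
a+o(1)=r\,\bE[Y'\overline\Delta]/\ell_n\le r\sqrt a\,\big(\bE\overline\Delta{}^2\big)^{1/2}/\ell_n .
\]
By \eqref{var} and uniform integrability, $\lim_{R\to\infty}\liminf_na\ge r/\pi$. Hence $\liminf_n\bE\overline\Delta{}^2/\ell_n^2\ge1/(\pi r)$.\qed

\appendix

\section{Fluctuation identities}\label{app}

Let $\rho=\psi(1/\ell)\ge1$. The substitution $p=\psi(\theta)$ and an integration by parts give
\begin{align}
\int_1^\rho\frac{\der p}{\Phi(p)^2}&=2\int_{\Phi(1)}^{1/\ell}\frac{\psi(\theta)}{\theta^3}\der\theta+O(1)\notag\\
&=\sigma^2\log\frac1\ell+\int_{(-1,0)}z^2\log\Big(\frac1\ell\wedge\frac1{|z|}\Big)\Pi(\der z)+O(1).\label{int}
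\end{align}
The second equality holds because $2(e^{\theta z}-1-\theta z)$ equals $\theta^2z^2+O(\theta^3|z|^3)$ when $\theta|z|\le1$, and is $O(\theta|z|)$ otherwise. For $\ell\ge n^{-1/2}$, the expression \eqref{int} is at most $CI_n$. For $1\le\ell\sqrt n\le I_n^2$ it equals $I_n/2+O(1+\log I_n)$.

\begin{proof}[Proof of Lemma \ref{ker}]
(i) By time reversal, $X$ reflected at zero and started at $x$ has at time $u$ the law of $(x+X_u)\vee\overline X_u$. So it exceeds $y$ with probability $\Pro_y(\hX_u<x)$. Moreover, $x\wedge c>y$ exactly when $y<x$ and $y<c$. Condition on the observation times of $\overline U$ and apply these two relations alternately, starting from the last interval.

(ii) By \cite[Theorem 3.1]{AIZ}, the probability that $x+X$ reaches $c$ before it is seen below zero by a Poisson clock of rate $\rho$ is proportional, as a function of $x\le c$, to $\int_0^\infty e^{-\Phi(\rho)z}W(x+z)\der z$. This is the formula for $\eta$. Its order follows from \eqref{scale} and $\E W(\ell\be)=1/(\ell\rho)$. The process $\hX$ passes downwards continuously, so $\eta(y)=\Pro_y(\tau_x<\zeta)\,\eta(x)$ for $0\le x\le y$.

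(iii) The mean time spent in $[c,\infty)$ before $\zeta$ is at most $1/\rho$. Without killing, $\hX$ has potential density $e^{-\Phi(0)y}W(z)-W(z-y)$ on $[0,\infty)$; see \cite[Theorem 2.7]{KKR}. For $z<c$, the part of this density accumulated after $\zeta$ is $W(z)\,\E_y[e^{-\Phi(0)\hX_\zeta};\zeta<\infty]$. Optional stopping of $e^{-\Phi(0)\hX}$ at $\zeta\wedge\tau_0$ shows that the expectation equals $e^{-\Phi(0)y}-\eta(y)$. Subtracting gives the formula.

(iv) As $k$ is non-increasing in $y$, we may assume that $y\le c$. Let $d:=1/\Phi(1/u)\ge\ell$ and $x:=(c-d)_+$. If $\zeta>u$, then before $\zeta$ the process $\hX$ either reaches $x$ or spends a time $u$ above $x$. By (ii), (iii) and Markov's inequality,
\[
k(u,y)\le\frac{\eta(y)}{\eta(x)}+\frac1u\Big(\frac1\rho+C\eta(y)d\Big).
\]
By \eqref{scale}, $\eta(x)\ge\kappa W(d)\ge\kappa u/d$ and $1/\rho\le C\ell\eta(c)\le Cd\,\eta(y)$. This proves the first bound, and the second follows from $\Phi(p)\ge\kappa\sqrt p$. The bound on $k(1,y)$ is the case $u=1$, and is trivial if $\rho<1$. The integral bound follows from \eqref{int} and $1/\rho\le C\eta(c)^2$.

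(v) Put $k^\circ(u):=\E\exp(-\rho\int_0^u\uno_{\{X_s\le0\}}\der s)$. This is the survival probability from $c$ when the dual process is not sent to $-\infty$ at zero. The two survival events differ only on $\{\tau_0<\zeta\}$. By Sparre Andersen's identity \cite[Chapter VI]{Ber}, the occupation time has the law of the time at which $X$ attains its infimum on $[0,u]$. The Wiener--Hopf factorisation \cite[Section 6.5.2]{Kyp} then gives the Laplace transform.
\end{proof}

\begin{proof}[Proof of Lemma \ref{taub}]
Put $\Psi(p):=p/\Phi(p)^2$ and $\Lambda_n(p):=k_n(1/p)\Phi(p)/p$. Then
\[
\int_{1/\rho_n}^1k_n(u)^2\der u=\int_1^{\rho_n}\Lambda_n(p)^2\,\Psi(p)\frac{\der p}p .
\]
By \eqref{int}, the measure $\Psi(p)\der p/p$ on $[1,\rho_n]$ has mass asymptotic to $I_n/2$. Let $p_n$ be a random point drawn from the normalised measure.

Since $\Psi(\psi(\theta))=\psi(\theta)/\theta^2$, the formula after \eqref{gen} shows that $\Psi$ is bounded and has finite total variation on $[1,\infty)$. Boundedness implies that $p_n\to\infty$ and $p_n/\rho_n\to0$ in probability. Finite variation implies that $\int_1^\infty|\Psi(ap)-\Psi(p)|\der p/p<\infty$ for every $a\ge1$. Hence $\Psi(ap_n)/\Psi(p_n)\to1$, that is, $\Phi(p_n)/\Phi(ap_n)\to a^{-1/2}$, in probability.

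Every subsequence has a further subsequence along which these limits hold almost surely for all rational $a\ge1$. Along it, the non-increasing functions $x\mapsto k_n(x/p_n)\Phi(p_n)/p_n$ have Laplace transforms $\Phi(p_n)\hat k_n(ap_n)\to a^{-1/2}$. By the continuity theorem and monotonicity, they converge to $(\pi x)^{-1/2}$ at every $x>0$. Thus $\Lambda_n(p_n)^2\to1/\pi$ in probability. Fatou's lemma gives the inequality. Under the additional bound, $\Lambda_n$ is bounded, and equality follows by bounded convergence.
\end{proof}

\end{document}
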